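\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Sharp numerical stability of Shannon and generalized R\'{e}nyi entropies under anisotropic Lebesgue bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An entropy computed from an approximately known probability density is reliable only under additional stabilizing conditions. Steinbrecher and Sonnino gave sufficient conditions, in terms of Lebesgue norms, for the convergence of the Shannon and generalized R\'{e}nyi entropies. We treat an arbitrary finite family of bounds on anisotropic Lebesgue norms, with a fixed order of integration and bounding constants larger than one. On products of non-atomic spaces of infinite measure, such as $\mathbb{R}^{N}$, we decide which of these entropies the family stabilizes, and at which rate. For the Shannon entropy, and for every stable nonzero linear combination of its chain rule terms, the worst error at total variation distance $\varepsilon$ is $\kappa\varepsilon\log(1/\varepsilon)+O(\varepsilon)$. For the functional defining a stable generalized R\'{e}nyi entropy it has exact order $\varepsilon^{\gamma}$. Both $\kappa$ and $\gamma$ are given by explicit linear programs. Under the two original conditions for the Shannon entropy we find the worst error up to $O(\varepsilon^{2})$. The upper bounds hold for all $\sigma$-finite measures.
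\end{abstract}

\section{Introduction}

On a general measure space, the Boltzmann-Shannon entropy (BSE) and the R\'{e}nyi and Tsallis entropies (RTE) are discontinuous functionals of the probability density function (PDF) in the $L^{1}$ distance. So is the generalized R\'{e}nyi entropy (GRE) of Refs.~\cite{GRE}, \cite{SS}, which is defined by an anisotropic Lebesgue norm on a product of $N$ spaces. Their computation from approximate data is therefore an \textit{ill-posed problem}. One has to find out which \textit{stabilizing conditions} restore continuity, and how large the error can be once they are imposed.

Steinbrecher and Sonnino \cite{SS} gave sufficient conditions. Their Theorem 12 states that the BSE converges along $L^{1}$ convergent sequences if all the PDFs involved satisfy $\int\rho^{p}\leq A$ and $\int\rho^{q}\leq A$, where $p<1<q$. Their Section 4 proves the convergence of the GRE inside a rectangle of parameters, assuming bounds at $2^{N}-1$ of its vertices. Neither statement contains a rate.

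Convergence of the BSE under related $L^{p}$ hypotheses was studied earlier by Ot\'{a}hal \cite{Otahal}. Godavarti and Hero \cite{GH}, and recently Godavarti \cite{God}, obtained it under weaker, logarithmic moment conditions, again without rates. Ghourchian, Gohari and Amini \cite{GGA} proved a bound of order $\varepsilon\log(1/\varepsilon)$ for bounded PDFs with a bounded moment. Bounds of this order are also what the Alicki-Fannes-Winter method and its refinements provide \cite{Winter}, \cite{Shirokov}, \cite{Aud}, so we do not regard the order itself as new. Continuity bounds for the RTE in infinite dimension are given in Ref.~\cite{BDJ}. Optimal bounds are known for discrete spectra under an energy constraint \cite{BDJS}, and for conditional Shannon and certain conditional R\'{e}nyi entropies in finite dimension \cite{JD}, \cite{Berta}, \cite{CL}. These optimal bounds rely on the dimension or on the energy, and do not apply to the classes of Ref.~\cite{SS}.

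We strengthen the results of Ref.~\cite{SS} in three ways. First, under the hypotheses of their Theorem 12, with $A>1$, we compute the modulus of continuity of the BSE up to $O(\varepsilon^{2})$. Second, we replace these hypotheses by any finite family of anisotropic bounds, with a fixed order of integration and constants larger than one. Such a family defines a polytope $P$ of reciprocal exponents. We give a necessary and sufficient condition on $P$ for the stability of the BSE, or of any linear combination of the conditional entropies in its chain rule, and an explicit error bound with the best leading constant. Third, for the same families we find the exact domain of stability of the GRE and the exact H\"{o}lder exponent of the functional defining it. This exponent involves a nested sequence of sections of $P$, and it can be strictly larger than the one given by interpolation and the triangle inequality. The upper bounds hold for all $\sigma$-finite measures. Necessity and optimality are proved for non-atomic factors of infinite measure, which include Euclidean spaces.

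Several tools are classical: the H\"{o}lder inequality for mixed norms \cite{BP}, linear programming duality \cite{Schrijver}, and the Gibbs variational principle (see Ref.~\cite{EGI} for variational formulas of this type in two variables). Comparing two PDFs through their common part is also a standard idea, cf.\ Refs.~\cite{Winter}, \cite{Aud}. The step that gives the optimal values is to apply the variational principle to $N$ test densities at once, one for each section of $P$, and to match the resulting inequalities by functions supported on $N$ boxes.

Section \ref{secBSE} concerns the BSE under the original two conditions. In Section \ref{secDef} we define the generalized entropies, the polytope and the linear programs. Section \ref{secMain} contains the general stability theorems and some particular cases. The longer proofs are collected in Appendix \ref{secApp}.

\section{Continuity of the Shannon entropy under two stabilizing conditions\label{secBSE}}

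\subsection{Definitions}

Let $(\Omega,\mathcal{A},m)$ be a $\sigma$-finite measure space. Put $\eta(x)=-x\log x$, with $\eta(0)=0$. For PDFs $\rho,\sigma$ with respect to $m$ we write
\[
S_{cl}[\rho]=\int\eta(\rho)\,dm,\qquad Z_{r}[\rho]=\int\rho^{r}dm,\qquad\TV(\rho,\sigma)=\frac12\int|\rho-\sigma|\,dm .
\]
The \textit{modulus of continuity} of a functional $F$ on a class of PDFs is the supremum $\omega(\varepsilon)$ of $|F[\rho]-F[\sigma]|$ over the pairs in the class with $\TV(\rho,\sigma)\leq\varepsilon$.

\begin{definition}
A $\sigma$-finite measure space is called \emph{rich} if it is non-atomic and has infinite measure.
\end{definition}

In a rich space one can choose finitely many disjoint sets of prescribed finite measures, outside any given set of finite measure. No other property of these spaces will be used.

\subsection{The modulus of continuity of the BSE}

For $0<p<1<q<\infty$ denote
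\begin{equation}
\kappa_{p,q}=\frac{1}{1-p}+\frac{1}{q-1},\qquad
\chi_{q}=\max_{0\leq t<1}\left[\frac{\eta(t)}{1-t}+\frac{\log(1-t)}{q-1}\right].\label{const}
\end{equation}
The bracket vanishes at $t=0$, is positive for small $t>0$, and tends to $-\infty$ as $t\rightarrow1$. Hence $\chi_{q}>0$ and the maximum is attained in $(0,1)$.

\begin{theorem}
\label{thmBSE}Let $0<p<1<q<\infty$ and $A>1$. Let $\omega$ be the modulus of continuity of $S_{cl}$ on the PDFs with $Z_{p}[\rho]\leq A$ and $Z_{q}[\rho]\leq A$. There are $C,\varepsilon_{0}>0$, depending only on $p,q,A$, such that for $0<\varepsilon\leq\varepsilon_{0}$
\begin{equation}
\omega(\varepsilon)\leq\kappa_{p,q}\,\varepsilon\log\frac{A-1}{\varepsilon}+\chi_{q}\,\varepsilon+C\varepsilon^{2}.\label{BSEup}
\end{equation}
If the measure space is rich, then for the same $\varepsilon$
\begin{equation}
\omega(\varepsilon)\geq\kappa_{p,q}\,\varepsilon\log\frac{A-1}{\varepsilon}+\chi_{q}\,\varepsilon.\label{BSElow}
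\end{equation}
\end{theorem}

The proof is given in Appendix \ref{appBSE}.

\section{Generalized entropies and the polytope of stabilizing conditions\label{secDef}}

\subsection{Definitions and notations}

From now on $(\Omega,m)$ is the product of $N\geq1$ $\sigma$-finite spaces $(\Omega_{j},m_{j})$. A \textit{box} is a set $E=E_{1}\times\dots\times E_{N}$ with $0<m_{j}(E_{j})<\infty$. We label the anisotropic norms by the \textit{reciprocals} of their exponents. For $a\in[0,\infty)^{N}$ put
\begin{equation}
f_{N}=|f|,\qquad f_{j-1}(x_{1},\dots,x_{j-1})=\left[\int f_{j}^{1/a_{j}}\,dm_{j}(x_{j})\right]^{a_{j}},\qquad\Vert f\Vert_{a}=f_{0},\label{norm}
\end{equation}
with an essential supremum when $a_{j}=0$. The vector $u=(1,\dots,1)$ gives the $L^{1}$ norm. For $w\in(0,\infty)^{N}$ we write $p_{j}=1/w_{j}$, $\mathbf{p}=(p_{1},\dots,p_{N})$ and
\[
\cN_{w}[\rho]=\Vert\rho\Vert_{w}^{p_{1}},\qquad S_{w}[\rho]=\frac{1}{1-p_{N}}\log\cN_{w}[\rho]\quad(p_{N}\neq1).
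\]
Here $S_{w}$ is the GRE. The functional $\cN_{w}$ is denoted by $N_{\mathbf{q},m}$ in Ref.~\cite{SS}, where $p_{k}=q_{k}\cdots q_{N}$. For $N=1$ it equals $Z_{p_{1}}$, which determines the RTE.

For $f\geq0$ and $a=u$, the functions $f_{j}$ in Eq.(\ref{norm}) are the marginals of $f$. With these marginals and $c\in\mathbb{R}^{N}$ we define
\[
\iota_{c}[f]=-\sum_{j=1}^{N}c_{j}\log\frac{f_{j}}{f_{j-1}},\qquad H_{c}[f]=\int_{\{f>0\}}f\,\iota_{c}[f]\,dm .
\]
For a PDF, $H_{u}$ is the BSE. If $e_{j}$ is the $j$-th basis vector, then $H_{e_{j}}$ is the conditional entropy of $x_{j}$ given $x_{1},\dots,x_{j-1}$.

The functional $\Vert\cdot\Vert_{a}$ is homogeneous and monotone, obeys the monotone convergence theorem, and satisfies $\Vert\one_{E}\Vert_{a}=\prod_{j}m_{j}(E_{j})^{a_{j}}$. Also $\Vert f\Vert_{a}^{\nu}=\Vert|f|^{\nu}\Vert_{\nu a}$ for $\nu>0$. The H\"{o}lder and Minkowski inequalities, applied in each variable \cite{BP}, therefore give
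\begin{align}
\Vert fg\Vert_{a+b}&\leq\Vert f\Vert_{a}\Vert g\Vert_{b},\qquad
\Vert f\Vert_{\theta a+(1-\theta)b}\leq\Vert f\Vert_{a}^{\theta}\Vert f\Vert_{b}^{1-\theta}\quad(0<\theta<1),\label{holder}\\
\Vert f+g\Vert_{a}^{\nu}&\leq\Vert f\Vert_{a}^{\nu}+\Vert g\Vert_{a}^{\nu}\qquad(0<\nu\leq1,\ \nu\max_{j}a_{j}\leq1).\label{tri}
\end{align}
Finally, $\cN_{w}$ is additive on functions whose supports are disjoint in the variable $x_{1}$.

\subsection{Stabilizing conditions}

Fix a finite set $V\subset[0,\infty)^{N}$ and a number $B>1$. Denote
\[
\cC=\{\rho\text{ PDF}:\ \Vert\rho\Vert_{v}\leq B\text{ for all }v\in V\},\qquad P=\operatorname{conv}(V\cup\{u\}).
\]
By Eq.(\ref{holder}), every $\rho\in\cC$ satisfies $\Vert\rho\Vert_{a}\leq B$ for all $a\in P$. A class defined by different bounds $B_{v}>1$ lies between two classes of this form, so the criteria, leading constants and exponents found below apply to it as well.

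Fix $\nu$ such that Eq.(\ref{tri}) holds on $P$, and put $\zeta_{0}=\min\{1/2,(B^{\nu}-1)^{1/\nu}\}$. When the factors are rich we also fix a box $U$ whose sides have measure one. Eq.(\ref{tri}) shows that
\begin{equation}
g\geq0,\quad\sup_{a\in P}\Vert g\Vert_{a}\leq\zeta_{0}\quad\Longrightarrow\quad\mathcal{R}[g]:=\Big(1-\int g\,dm\Big)\one_{U}+g\in\cC.\label{complete}
\end{equation}
Moreover $\Vert\mathcal{R}[g]\Vert_{w}\geq1/2$ for every $w$. Whenever we use $\mathcal{R}[g]$, the support of $g$ is chosen disjoint from $U$ in the variable $x_{1}$.

\subsection{Geometric properties}

For $w\in P\cap(0,\infty)^{N}$, $h\in\mathbb{R}^{N}$ and $1\leq k\leq N$ let
\[
M_{k}^{w}(h)=\max\{\langle a-w,h\rangle:\ a\in P,\ a_{j}=w_{j}\text{ for all }j>k\}.
\]
These are the support functions of nested sections of $P-w$, so $0\leq M_{1}^{w}\leq\dots\leq M_{N}^{w}$. For $d\in\mathbb{R}^{N}$ put $d_{k}^{\ast}=\min_{j\leq k}d_{j}$, and for $T\geq M_{N}^{w}(h)$ put
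\[
\Lambda_{d}^{w}(h,T)=d_{N}^{\ast}T+\sum_{k=1}^{N-1}(d_{k}^{\ast}-d_{k+1}^{\ast})\,M_{k}^{w}(h).
\]
This function of $(h,T)$ is convex, piecewise linear and positively homogeneous.

\begin{definition}
For $c\in\mathbb{R}^{N}$, $w\in P\cap(0,\infty)^{N}$ and $z\in P$ let
\begin{align}
K(c)&=\sup\{\langle c,h\rangle-\Lambda_{-c}^{u}(h,1):\ M_{N}^{u}(h)\leq1\},\label{K}\\
\Gamma(w,z)&=\inf\{\Lambda_{\mathbf{p}}^{w}(h,T):\ T\geq M_{N}^{w}(h),\ T\geq1+\langle z-w,h\rangle\}.\label{Gamma}
\end{align}
The \emph{stability constant} and the \emph{stability exponent} are
\[
\kappa(c)=K(c)+K(-c),\qquad\gamma(w,z)=\min\{1,\Gamma(w,z)\}.
\]
\end{definition}

Both problems are finite linear programs, so their values are attained when finite. We shall use the Farkas lemma \cite{Schrijver} in the following form. For $w,y\in\mathbb{R}^{N}$ exactly one of two statements holds: either $y=\lambda(a-w)$ for some $\lambda\geq0$ and $a\in P$, or there is $h$ with
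\begin{equation}
\langle a-w,h\rangle\leq0\ \text{ for all }a\in P,\qquad\langle y,h\rangle=1.\label{farkas}
\end{equation}

\begin{lemma}
\label{lemGeo}(i) $K(c)\geq0$, and $\kappa(c)>0$ if $c\neq0$.

(ii) $K(c)<\infty$ if and only if $u+tc\in P$ for some $t>0$.

(iii) $\gamma(w,z)\geq0$, and $\gamma(w,z)>0$ if and only if $w+t(w-z)\in P$ for some $t>0$.
\end{lemma}

\begin{proof}
In Eq.(\ref{K}) we have $0\leq M_{k}^{u}(h)\leq1$. Hence $\Lambda_{-c}^{u}(h,1)$ is bounded and is at most $-c_{1}$, and $K(c)\geq\langle c,h\rangle+c_{1}$ for every feasible $h$. The feasible vector $h=-e_{1}$ gives $K(c)\geq0$. The vectors $\pm tc$, with $t>0$ small, give $\kappa(c)\geq2t|c|^{2}$. Also, $K(c)$ is finite exactly when $\langle c,h\rangle$ is bounded above on the feasible set, so (ii) is the Farkas lemma with $w=u$, $y=c$. Finally, $0\leq p_{N}^{\ast}T\leq\Lambda_{\mathbf{p}}^{w}(h,T)\leq p_{1}T$. Thus $\Gamma=0$ exactly when $T=0$ is feasible in Eq.(\ref{Gamma}), that is, when Eq.(\ref{farkas}) is solvable with $y=w-z$.
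\end{proof}

\section{Optimal bounds and stability properties\label{secMain}}

\subsection{The BSE and the conditional entropies}

\begin{theorem}
\label{thmH}Let $c\in\mathbb{R}^{N}$, $c\neq0$, and consider the condition
\begin{equation}
u+tc\in P\quad\text{and}\quad u-tc\in P\qquad\text{for some }t>0.\label{condH}
\end{equation}

(a) If Eq.(\ref{condH}) holds, the integral $H_{c}$ converges absolutely on $\cC$. For $\rho,\sigma\in\cC$ with $\TV(\rho,\sigma)\leq\varepsilon$, $0<\varepsilon\leq1$, we have
\begin{equation}
|H_{c}[\rho]-H_{c}[\sigma]|\leq\kappa(c)\,\varepsilon\log\frac{eB}{\varepsilon}.\label{Hup}
\end{equation}

(b) If Eq.(\ref{condH}) holds and the factors are rich, the modulus of continuity of $H_{c}$ on $\cC$ is $\kappa(c)\,\varepsilon\log(1/\varepsilon)+O(\varepsilon)$ as $\varepsilon\rightarrow0$.

(c) If Eq.(\ref{condH}) fails and the factors are rich, there is a sequence in $\cC$ converging in $L^{1}$ to $\one_{U}$ along which $|H_{c}|\rightarrow\infty$, while $H_{c}[\one_{U}]=0$.
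\end{theorem}

Part (a) is proved in Appendix \ref{appUp}, and parts (b), (c) in Appendix \ref{appLow}. For the BSE we obtain a converse of Theorem 12 of Ref.~\cite{SS}: a family of anisotropic conditions stabilizes it only if it yields, by interpolation, two conditions of the kind used there.

\begin{corollary}
Suppose that the factors are rich. Define $0<p\leq1\leq q\leq\infty$ by $\{t:tu\in P\}=[1/q,1/p]$. The BSE is finite and $L^{1}$ continuous on $\cC$ if and only if $p<1<q$. In that case its modulus of continuity is
\[
\left(\frac{1}{1-p}+\frac{1}{q-1}\right)\varepsilon\log\frac{1}{\varepsilon}+O(\varepsilon).
\]
\end{corollary}

\begin{proof}
For $c=u$, Eq.(\ref{condH}) means $p<1<q$. By linear programming duality,
\[
\sup\{\langle y,h\rangle:M_{N}^{u}(h)\leq1\}=\inf\{\lambda\geq0:y\in\lambda(P-u)\}.
\]
Since $\Lambda_{\mp u}^{u}(h,1)=\mp1$, we get $K(u)=1+(1/p-1)^{-1}=1/(1-p)$ and $K(-u)=-1+(1-1/q)^{-1}=1/(q-1)$.
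\end{proof}

\subsection{The GRE}

Here the input error may be measured by any of the distances $\Vert\rho-\sigma\Vert_{z}$ with $z\in P$. The $L^{1}$ error corresponds to $z=u$.

\begin{theorem}
\label{thmG}Let $w\in P\cap(0,\infty)^{N}$, $w\neq u$, $z\in P$, and $\gamma=\gamma(w,z)$.

(a) If $\gamma>0$, then for all $\rho,\sigma\in\cC$
\begin{equation}
|\cN_{w}[\rho]-\cN_{w}[\sigma]|\leq\frac{p_{1}}{\gamma}\,B^{p_{1}-\gamma}\,\Vert\rho-\sigma\Vert_{z}^{\gamma}.\label{Gup}
\end{equation}

(b) Suppose that the factors are rich ($\gamma=0$ is allowed). There is $C_{0}>0$ such that for every sufficiently small $\varepsilon>0$ some $\rho,\sigma\in\cC$ satisfy
\[
\Vert\rho-\sigma\Vert_{z}\leq\varepsilon,\qquad|\cN_{w}[\rho]-\cN_{w}[\sigma]|\geq C_{0}\,\varepsilon^{\gamma},\qquad\Vert\rho\Vert_{w},\Vert\sigma\Vert_{w}\geq\tfrac12 .
\]
\end{theorem}

The two parts are proved in Appendices \ref{appUp} and \ref{appLow}. They lead to the exact domain of stability.

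\begin{corollary}
\label{corG}Suppose that the factors are rich, and let $w\in(0,\infty)^{N}$, $w_{N}\neq1$.

(i) $S_{w}$ is finite and $L^{1}$ continuous on $\cC$ if and only if $w+t(w-u)\in P$ for some $t>0$.

(ii) In that case $S_{w}$ is uniformly continuous on $\cC$ if and only if also $u+t(u-w)\in P$ for some $t>0$. Its modulus of continuity then has exact order $\varepsilon^{\gamma(w,u)}$ as $\varepsilon\rightarrow0$.
\end{corollary}

\begin{proof}
The condition in (i) implies $w\in P$. Its sufficiency follows from Lemma \ref{lemGeo}, Eq.(\ref{Gup}) and $\cN_{w}[\rho]>0$. Under the condition in (ii), Eq.(\ref{holder}) gives $B^{-1/t}\leq\Vert\rho\Vert_{w}\leq B$ on $\cC$. The logarithm is bi-Lipschitz on this range, so Theorem \ref{thmG} gives the modulus.

For necessity, let $g_{L}$ be the uniform PDF on a box with sides of measure $e^{Lh_{j}}$, where $h$ will be chosen below. Then
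\begin{equation}
\Vert g_{L}\Vert_{a}=e^{L\langle a-u,h\rangle}.\label{gL}
\end{equation}
If the condition in (i) fails, take $h$ from Eq.(\ref{farkas}) with $y=w-u$. Then $\Vert e^{-L}g_{L}\Vert_{a}\leq1$ on $P$, and $\Vert e^{-L}g_{L}\Vert_{w}=1$. As $L\rightarrow\infty$, the PDFs $\mathcal{R}[\zeta_{0}e^{-L}g_{L}]\in\cC$ tend to $\one_{U}$ in $L^{1}$. Their values of $\cN_{w}$ tend to $1+\zeta_{0}^{p_{1}}$, whereas $\cN_{w}[\one_{U}]=1$.

If the condition in (ii) fails, the Farkas lemma at the point $u$, with $y=u-w$, gives $h$ such that $\Vert g_{L}\Vert_{a}\leq1$ on $P$ and $\Vert g_{L}\Vert_{w}=e^{-L}$. For $0<\zeta\leq\zeta_{0}$, the PDFs $g_{L}$ and $(1-\zeta)g_{L}+\zeta\one_{U}$ belong to $\cC$ and are within total variation $\zeta$. The second has $w$-norm at least $\zeta$. Hence the difference of their entropies is unbounded as $L\rightarrow\infty$.
\end{proof}

\begin{remark}
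Each coordinate $w_{k}=(q_{k}\cdots q_{N})^{-1}$ is affine in each $1/q_{j}$. An interior point of the rectangle used in Ref.~\cite{SS} thus corresponds to a convex combination of the vertices in which $u$ has positive weight, and it satisfies the condition in (i). Since the proof of sufficiency does not use richness, the GRE stability result of Ref.~\cite{SS} follows. For a given $w$, the single condition $V=\{w+t(w-u)\}$, with $t>0$ small, already suffices.
\end{remark}

\subsection{Particular cases}

Let $\theta$ be the largest number in $[0,1]$ with $w\in\theta z+(1-\theta)P$. Interpolation of $\rho-\sigma$ followed by Eq.(\ref{tri}), which is the approach of Ref.~\cite{SS}, gives the exponent $\theta\min\{1,p_{1},\dots,p_{N}\}$. By duality, $\theta$ is the least feasible $T$ in Eq.(\ref{Gamma}). Therefore
\begin{equation}
\theta\min_{j}p_{j}\leq\Gamma(w,z)\leq\theta p_{1}.\label{sandwich}
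\end{equation}
For $N=1$, $z=u$ and a bound on $Z_{s}$, the exponent of $Z_{r}$ is thus $(s-r)/(s-1)$ for $r$ between $1$ and $s$, as can also be seen from H\"{o}lder's inequality. For $N\geq2$ both inequalities in Eq.(\ref{sandwich}) can be strict.

\begin{example}
Let $V=\{(1,7),(7,1)\}$, $w=(2,4)$ and $z=u$, so that $\cN_{w}[\rho]=\int(\int\rho^{1/4}dm_{2})^{2}dm_{1}$. Here $\theta=1/3$, and Eq.(\ref{sandwich}) gives $1/12\leq\Gamma\leq1/6$. We have $M_{1}^{w}(h)=\max(-h_{1},2h_{1})\geq h_{1}$. The constraints $T\geq-h_{1}+3h_{2}$ and $T\geq1-h_{1}-3h_{2}$ imply $T\geq1/2-h_{1}$. Hence $\Lambda_{\mathbf{p}}^{w}=(T+M_{1}^{w})/4\geq1/8$. Equality holds at the feasible point $h=(0,1/6)$, $T=1/2$, so $\gamma=1/8$.
\end{example}

\begin{example}
Let $P=[1-r,1+r]^{2}$ with $0<r\leq1$. Then $M_{1}^{u}(h)=r|h_{1}|$ and $M_{2}^{u}(h)=r|h_{1}|+r|h_{2}|$. Eq.(\ref{K}) gives $\kappa(u)=\kappa(e_{1})=2/r$ for the joint and marginal entropies, and $\kappa(e_{2})=1+2/r$ for the conditional entropy.
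\end{example}

\section{Conclusions}

For rich factors and finitely many anisotropic bounds larger than one, stability is decided by line segments in the polytope $P$. The entropy $H_{c}$ is stable exactly when $P$ contains a segment of direction $c$ centered at $u$. The GRE $S_{w}$ is stable exactly when the segment from $u$ to $w$ can be prolonged beyond $w$ within $P$. The optimal rates are given by Eqs.(\ref{K}, \ref{Gamma}). For atomic or finite measures the upper bounds remain valid, but we do not claim that they are optimal, because such measures impose further inequalities between the norms.

\section{Appendix\label{secApp}}

\subsection{Proof of Theorem \ref{thmBSE}\label{appBSE}}

Write $\alpha=1-p$, $\beta=q-1$, $\kappa=\kappa_{p,q}$, $D=A-1$, and
\[
\phi(x)=\frac{x^{p}-x}{\alpha},\qquad\psi(x)=\frac{x^{q}-x}{\beta}.
\]
From $\log X\leq X-1$ we get $-\psi\leq\eta\leq\phi$. In particular $\phi+\psi\geq0$, and $S_{cl}$ is finite on the class.

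\paragraph{Upper bound.}
For $\lambda>0$, small in terms of $p$ and $q$, put $\lambda'=\lambda(1-\kappa\beta e^{q}\lambda)$ and
\[
k_{+}=\frac{1}{\alpha}\Big(\log\frac{1}{\lambda}-1+\lambda\Big)>0,\qquad
k_{-}=\frac{1}{\beta}\Big(\log\frac{1}{\lambda'}-1\Big)+\chi_{q}>0 .
\]
We claim that for all $x,y\geq0$
\begin{equation}
\eta(x)-\eta(y)-\lambda[\phi(x)+\psi(y)]\leq k_{+}(x-y)_{+}+k_{-}(y-x)_{+}.\label{point}
\end{equation}

Let first $x\geq y$. The claim reads $F(x)\leq G(y)$, where
\[
F(x)=\eta(x)-\lambda\phi(x)-k_{+}x,\qquad G(y)=\eta(y)+\lambda\psi(y)-k_{+}y\geq F(y).
\]
The function $F(x)/x$ increases up to $x_{0}=\lambda^{1/\alpha}$, vanishes there, and then decreases. So $F\leq0$, and $F$ decreases on $[x_{0},\infty)$. If $y\geq x_{0}$, then $F(x)\leq F(y)\leq G(y)$. If $y<x_{0}$, then $\psi(y)\geq-y/\beta$ gives $G(y)\geq y(1/\alpha-\kappa\lambda)\geq0\geq F(x)$.

Let now $x=ty$ with $y>0$ and $0\leq t<1$. Then
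\begin{equation}
\frac{\eta(x)-\eta(y)}{y-x}=\log y+\frac{\eta(t)}{1-t}\leq\log y+1.\label{slope}
\end{equation}
Suppose $y^{\beta}\leq e^{-q}/\lambda$. Then $\log y+1\leq\beta^{-1}(\log(1/\lambda)-1)$, and
\[
\phi(x)+\psi(y)\geq\psi(y)-\psi(x)\geq-(y-x)/\beta .
\]
This proves Eq.(\ref{point}) as soon as $\lambda\leq\beta\chi_{q}$. Suppose $y^{\beta}>e^{-q}/\lambda$. Then
\[
\lambda[\phi(x)+\psi(y)]\geq\lambda\Big(\frac{y^{q}}{\beta}-\kappa y\Big)\geq\frac{\lambda'y^{q}}{\beta}=(y-x)\frac{X}{\beta},\qquad X:=\frac{\lambda'y^{\beta}}{1-t}.
\]
Since $X\geq1+\log X$, the left side of Eq.(\ref{point}), divided by $y-x$, is at most
\[
\frac{\eta(t)}{1-t}+\frac{1}{\beta}\Big(\log\frac{1-t}{\lambda'}-1\Big)\leq k_{-}.
\]
The claim is proved. We integrate it with $x=\rho$, $y=\sigma$ and $\lambda=\varepsilon/D$:
\[
S_{cl}[\rho]-S_{cl}[\sigma]\leq\lambda\kappa D+(k_{+}+k_{-})\varepsilon=\kappa\varepsilon\log\frac{D}{\varepsilon}+\chi_{q}\varepsilon+O(\varepsilon^{2}).
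\]
Exchanging $\rho$ and $\sigma$ gives Eq.(\ref{BSEup}).

\paragraph{Lower bound.}
Let $t\in(0,1)$ attain the maximum in Eq.(\ref{const}). Put $\mu=\varepsilon/(1-t)$, $x=(\varepsilon/D)^{1/\alpha}$ and $y=(D/\mu)^{1/\beta}$. For small $\varepsilon$ we have $\mu<1$ and $x\leq1\leq ty$. On three disjoint sets of measures $\varepsilon/x$, $1-\mu$ and $\mu/y$, let $(\rho,\sigma)$ take the values $(x,0)$, $(1,1)$ and $(ty,y)$ respectively. Let both functions vanish elsewhere. They are PDFs with $\TV(\rho,\sigma)=\varepsilon$, and both satisfy $Z_{p}\leq1+\varepsilon x^{-\alpha}=A$ and $Z_{q}\leq1+\mu y^{\beta}=A$. By Eq.(\ref{slope}),
\[
S_{cl}[\rho]-S_{cl}[\sigma]=\varepsilon\Big(\log\frac{y}{x}+\frac{\eta(t)}{1-t}\Big)=\kappa\varepsilon\log\frac{D}{\varepsilon}+\chi_{q}\varepsilon ,
\]
which proves Eq.(\ref{BSElow}).

\subsection{An entropy inequality for anisotropic norms}

In this subsection $w\in P\cap(0,\infty)^{N}$. Given $h$ and $T\geq M_{N}^{w}(h)$, a \textit{staircase} is a sequence $0=T_{0}\leq T_{1}\leq\dots\leq T_{N}=T$ with $T_{k}\geq M_{k}^{w}(h)$ for $k\geq1$. We write $\Delta_{k}=T_{k}-T_{k-1}$.

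\begin{lemma}
\label{lemStair}$\Lambda_{d}^{w}(h,T)$ is the minimum of $\sum_{k}d_{k}\Delta_{k}$ over all staircases.
\end{lemma}

\begin{proof}
Summation by parts gives
\[
\sum_{k}d_{k}\Delta_{k}\geq\sum_{k}d_{k}^{\ast}\Delta_{k}=d_{N}^{\ast}T+\sum_{k<N}(d_{k}^{\ast}-d_{k+1}^{\ast})T_{k}\geq\Lambda_{d}^{w}(h,T).
\]
For $k=N-1,\dots,1$ choose $T_{k}=T_{k+1}$ if $d_{k+1}^{\ast}=d_{k}^{\ast}$, and $T_{k}=M_{k}^{w}(h)$ otherwise. This is a staircase, and the second inequality becomes an equality. So does the first, because $\Delta_{k}\neq0$ now implies $d_{k}^{\ast}=d_{k}$.
\end{proof}

A function $f$ is \textit{regular} on a box $E$ if it vanishes outside $E$ and lies between two positive constants on $E$. Let $f_{j}$ be given by Eq.(\ref{norm}) with $a=w$. Then $\pi_{j}=(f_{j}/f_{j-1})^{p_{j}}$ is a PDF in $x_{j}\in E_{j}$ for fixed $x_{1},\dots,x_{j-1}$, and its logarithm is bounded. The product $\pi=\pi_{1}\cdots\pi_{N}$ is a PDF on $E$, and $f=\Vert f\Vert_{w}\prod_{j}\pi_{j}^{w_{j}}$ there.

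Let $Q$ be a bounded PDF supported in $E$, with marginals $Q_{j}$ and expectation $\E_{Q}$. Define the vectors $h$ and $s$ by
\[
h_{j}=H_{e_{j}}[Q],\qquad s_{j}=\E_{Q}\log\frac{Q_{j}/Q_{j-1}}{\pi_{j}}.
\]
They are finite, because the marginals are bounded and $E$ has finite measure. Each $s_{j}$ is an average of relative entropies, so $s_{j}\geq0$. We have
\begin{equation}
\sum_{j}s_{j}=\E_{Q}\log\frac{Q}{\pi},\qquad\E_{Q}\log f=\log\Vert f\Vert_{w}-\langle w,h+s\rangle.\label{ident}
\end{equation}
The second identity does not use $w\in P$. It implies the Gibbs inequality
\begin{equation}
\E_{Q}\log g+\langle a,h\rangle\leq\log\Vert g\Vert_{a}\label{gibbs}
\end{equation}
for regular $g$ and $a\in(0,\infty)^{N}$. This extends to all bounded $g\geq0$ supported in $E$ and all $a\in[0,\infty)^{N}$. Indeed, apply it to $g+\epsilon\one_{E}$ and $a+\epsilon u$, bound the norm by $m(E)^{\epsilon}\Vert g+\epsilon\one_{E}\Vert_{a}$ using Eq.(\ref{holder}), and let $\epsilon\rightarrow0$ using Eq.(\ref{tri}).

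\begin{lemma}
\label{lemKey}Suppose that the regular function $f$ satisfies $\Vert f\Vert_{a}\leq B$ on $P$. Put $r=\log(B/\Vert f\Vert_{w})\geq0$ and $T=r+\langle w,s\rangle$. Then $T\geq M_{N}^{w}(h)$, and for every $d\in\mathbb{R}^{N}$
\[
\Lambda_{d}^{w}(h,T)\leq d_{1}r+\sum_{j}d_{j}w_{j}s_{j}.
\]
\end{lemma}

\begin{proof}
Fix $k\geq1$ and consider the bounded PDF $Q'=Q_{k}\,\pi_{k+1}\cdots\pi_{N}$. Its vectors $h',s'$ agree with $h,s$ in the first $k$ coordinates, and $s_{j}'=0$ for $j>k$. Eqs.(\ref{ident}, \ref{gibbs}), applied to $Q'$ and $g=f$, give for all $a\in P$
\[
\langle a-w,h'\rangle\leq r+\sum_{j\leq k}w_{j}s_{j}=:T_{k}.
\]
If $a_{j}=w_{j}$ for $j>k$, the left side equals $\langle a-w,h\rangle$. Hence $T_{k}\geq M_{k}^{w}(h)$. Together with $T_{0}=0$ these numbers form a staircase, and Lemma \ref{lemStair} applies.
\end{proof}

\subsection{Proofs of the upper bounds\label{appUp}}

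We argue first for regular functions and then approximate, as follows. Choose boxes $E^{n}$ increasing to $\Omega$, and $\epsilon_{n}>0$ with $\epsilon_{n}\sup_{a\in P}\Vert\one_{E^{n}}\Vert_{a}\rightarrow0$. For $\rho\in\cC$ put
\begin{equation}
\rho^{n}=(\min(\rho,n)+\epsilon_{n})\one_{E^{n}}.\label{approx}
\end{equation}
These functions are regular. By monotone convergence and Eq.(\ref{tri}), $\rho^{n}\rightarrow\rho$ in $L^{1}$ and $\Vert\rho^{n}\Vert_{a}\rightarrow\Vert\rho\Vert_{a}$ for $a\in P$. Moreover $\Vert\rho^{n}\Vert_{a}\leq B_{n}$ on $P$, where $B\leq B_{n}\rightarrow B$, and $|\rho^{n}-\sigma^{n}|\leq|\rho-\sigma|$.

\subsubsection{Proof of Theorem \ref{thmG}(a)}

By this approximation it suffices to consider functions $\rho,\sigma$ regular on the same box, not necessarily normalized, whose norms on $P$ are at most $B$. Put $\varepsilon=\Vert\rho-\sigma\Vert_{z}$, $\tau=\min(\rho,\sigma)$ and $\delta=\rho-\tau$. By symmetry, and since $\cN_{w}[\sigma]\geq\cN_{w}[\tau]$, it is enough to bound $\cN_{w}[\rho]-\cN_{w}[\tau]$. We may assume $\delta\neq0$.

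For $0<t\leq1$ let $f=\tau+t\delta\leq\rho$, $g=t\delta/f\in[0,1]$ and $\mu=\int g\pi\,dm>0$. Differentiation of Eq.(\ref{norm}) gives $\partial_{t}\log f_{j-1}=\int\pi_{j}\,\partial_{t}\log f_{j}\,dm_{j}$. Hence
\begin{equation}
\frac{d}{dt}\cN_{w}[f]=p_{1}\,\cN_{w}[f]\,\frac{\mu}{t}.\label{derN}
\end{equation}
Take $Q=g\pi/\mu$, and let $h,s,r,T$ be as in Lemma \ref{lemKey}. The number $\xi=-\E_{Q}\log g$ is finite and non-negative. By Eq.(\ref{ident}),
\[
\sum_{j}s_{j}=-\xi-\log\mu,\qquad\E_{Q}\log f=\log B-T-\langle w,h\rangle .
\]
Eq.(\ref{gibbs}), applied to the function $gf=t\delta$ and $a=z$, now gives
\[
Y:=T-\langle z-w,h\rangle\geq\log\frac{B}{t\varepsilon}-\xi .
\]
If $Y>0$, the pair $(h/Y,T/Y)$ is feasible in Eq.(\ref{Gamma}), so $\Lambda_{\mathbf{p}}^{w}(h,T)\geq\gamma Y$. If $Y\leq0$, the same inequality holds because its left side is non-negative. Lemma \ref{lemKey} with $d=\mathbf{p}$ yields
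\[
\gamma\Big(\log\frac{B}{t\varepsilon}-\xi\Big)\leq p_{1}r-\xi-\log\mu .
\]
As $\gamma\leq1$ and $\xi\geq0$, we obtain $\mu\leq e^{p_{1}r}(t\varepsilon/B)^{\gamma}$. Since $\cN_{w}[f]=B^{p_{1}}e^{-p_{1}r}$, the derivative in Eq.(\ref{derN}) is at most $p_{1}B^{p_{1}-\gamma}\varepsilon^{\gamma}t^{\gamma-1}$. Integration over $0<t\leq1$ proves Eq.(\ref{Gup}).

\subsubsection{Proof of Theorem \ref{thmH}(a)}

By Lemma \ref{lemGeo}, $K(c)$ and $K(-c)$ are finite and non-negative. Let $f$ be regular, with $\Vert f\Vert_{a}\leq B$ on $P$ and $\Vert f\Vert_{u}\leq1$. Let $0\leq g\leq f$ and $\mu=\int g\,dm>0$. We use Lemma \ref{lemKey} with $w=u$, $Q=g/\mu$ and $d=-c$. Here $\pi=f/\Vert f\Vert_{u}$, so Eq.(\ref{ident}) gives $0<r\leq T\leq\log(B/\mu)$. By the lemma and by homogeneity,
\[
\E_{Q}\,\iota_{c}[f]=\langle c,h+s\rangle\leq\langle c,h\rangle-\Lambda_{-c}^{u}(h,T)-c_{1}r\leq K(c)T-c_{1}r .
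\]
Consequently
\begin{equation}
\frac{1}{\mu}\int g\,\iota_{c}[f]\,dm\leq K(c)\log\frac{B}{\mu}-c_{1}\log\frac{B}{\Vert f\Vert_{u}}.\label{star}
\end{equation}

Next, $H_{c}[f]=\sum_{j}c_{j}[\int\eta(f_{j})-\int\eta(f_{j-1})]$, where each marginal is integrated over its own variables. Along an affine path of regular functions this gives
\begin{equation}
\frac{d}{dt}H_{c}[f]=\int(\partial_{t}f)\,\iota_{c}[f]\,dm,\label{derH}
\end{equation}
because the constant terms of $\eta'$ cancel. The same formula holds for a finite sum of indicators of fixed boxes with positive coefficients affine in $t$.

Let $\rho,\sigma$ be PDFs regular on the same box, with norms at most $B$ on $P$ and $\TV(\rho,\sigma)=\varepsilon>0$. Put $\tau=\min(\rho,\sigma)$. Apply Eqs.(\ref{star}, \ref{derH}) with $g=t(\rho-\tau)$, $f=\tau+g$ and $\mu=t\varepsilon$, and integrate in $t$:
\[
H_{c}[\rho]-H_{c}[\tau]\leq K(c)\,\varepsilon\log\frac{eB}{\varepsilon}-c_{1}\varepsilon\int_{0}^{1}\log\frac{B}{1-\varepsilon+t\varepsilon}\,dt .
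\]
Add the same inequality for $\sigma$ and $-c$. The terms containing $c_{1}$ cancel, and we obtain Eq.(\ref{Hup}) by symmetry. Its right side increases with $\varepsilon$ on $(0,1]$, so it also holds when $\TV(\rho,\sigma)\leq\varepsilon$.

It remains to pass to the limit. Normalize the functions in Eq.(\ref{approx}) to be PDFs. Their bounds $B_{n}>1$ can still be taken to converge to $B$. Write $\iota^{n}=\iota_{c}[\rho^{n}]$ on $E^{n}$, and $\iota^{n}=0$ elsewhere. For $y>0$, apply Eq.(\ref{star}) to $\pm c$, $f=\rho^{n}$ and $g=\rho^{n}\one_{\{\pm\iota^{n}>y\}}$. It shows that the mass $\mu$ of $g$, if positive, satisfies
\[
y\leq\kappa(c)\log(B_{n}/\mu)+|c_{1}|\log B_{n}.
\]
Thus $\iota^{n}$ has exponential tails under $\rho^{n}$, uniformly in $n$, and $\int\rho^{n}(\iota^{n})^{2}dm\leq C$.

Along a subsequence all the marginals of $\rho^{n}$ converge almost everywhere. Then $\iota^{n}\rightarrow\iota_{c}[\rho]$ almost everywhere on $\{\rho>0\}$, and Fatou's lemma gives $\int\rho\,\iota_{c}[\rho]^{2}dm\leq C$. This proves absolute convergence. Truncating $\iota^{n}$ and $\iota_{c}[\rho]$ at the levels $\pm y$ changes the entropies by at most $C/y$. The truncated integrals converge, by $L^{1}$ convergence and dominated convergence. Hence $H_{c}[\rho^{n}]\rightarrow H_{c}[\rho]$ along the subsequence. Repeating the argument for $\sigma$ along a further subsequence completes the proof.

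\subsection{Proofs of the lower bounds\label{appLow}}

In this subsection the factors are rich. The constants in $O(1)$ and in two-sided estimates $\asymp$ do not depend on the parameters $L\geq0$ and $y\in[1,2]$ introduced below.

\subsubsection{The extremal functions}

Fix $w\in P\cap(0,\infty)^{N}$, a vector $h$, a number $T\geq M_{N}^{w}(h)$, and a staircase $(T_{k})$. Apply linear programming duality to the constraints $a_{j}=w_{j}$, $j>k$, in the definition of $M_{k}^{w}$. It gives
\[
M_{k}^{w}(h)=\min\{M_{N}^{w}(h'):\ h_{j}'=h_{j}\text{ for }j\leq k\}.
\]
Let $h^{k}$ be a minimizer, so that $h^{N}=h$. In each $\Omega_{j}$ choose pairwise disjoint sets $I_{j}$ and $J_{j}^{k}$, $1\leq k<j$, of measures $e^{Lh_{j}}$ and $e^{Lh_{j}^{k}}$. For $1\leq k\leq N$ put
\[
b_{k}=e^{-L(T_{k}+\langle w,h^{k}\rangle)}\,\one_{I_{1}\times\dots\times I_{k}\times J_{k+1}^{k}\times\dots\times J_{N}^{k}},
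\]
and define
\[
b=b_{N},\qquad F_{y}=b_{1}+\dots+b_{N-1}+y\,b .
\]
For $a\in P$ we have
\begin{equation}
\Vert b_{k}\Vert_{a}=e^{L(\langle a-w,h^{k}\rangle-T_{k})}\leq1,\qquad\Vert F_{y}\Vert_{a}\leq2N^{1/\nu}.\label{bnorm}
\end{equation}

Let $G_{k}=b_{k}+\dots+b_{N-1}+yb$ and $r_{k}=\Vert G_{k}\Vert_{w}$. For $k\geq2$, both $G_{k}$ and $b_{k-1}$ are products of $\one_{I_{1}\times\dots\times I_{k-1}}$ with a function of $x_{k},\dots,x_{N}$, and their supports are disjoint in $x_{k}$. Therefore
\[
r_{N}=ye^{-LT_{N}},\qquad r_{k-1}^{p_{k}}=r_{k}^{p_{k}}+e^{-Lp_{k}T_{k-1}}.
\]
Since $T_{k-1}\leq T_{k}$, backward induction gives $r_{k}\asymp e^{-LT_{k}}$. Differentiating the recursion, we find
\begin{equation}
\frac{d}{dy}\cN_{w}[F_{y}]=\frac{p_{1}}{y}\,r_{1}^{p_{1}}\prod_{k=2}^{N}\Big(\frac{r_{k}}{r_{k-1}}\Big)^{p_{k}}\asymp\exp\Big(-L\sum_{k}p_{k}\Delta_{k}\Big).\label{combN}
\end{equation}

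Suppose now that $w=u$, and that a PDF $\rho$ equals $\zeta F_{y}$ on $\{x_{1}\in I_{1}\}$, with $\zeta>0$ fixed. For $j\geq1$, its marginal $\rho_{j}$ equals $\zeta r_{j}/\prod_{i\leq j}m_{i}(I_{i})$ on $I_{1}\times\dots\times I_{j}$, while $\rho_{0}=1$. Hence, on the support of $b$,
\begin{equation}
\iota_{c}[\rho]=L\sum_{j}c_{j}(h_{j}+\Delta_{j})+O(1).\label{combH}
\end{equation}

\subsubsection{Proof of Theorem \ref{thmG}(b)}

Suppose first that $\Gamma(w,z)\leq1$. Take a minimizer $(h,T)$ in Eq.(\ref{Gamma}), the optimal staircase of Lemma \ref{lemStair} for $d=\mathbf{p}$, and $L=\log(1/\varepsilon)$. Eqs.(\ref{bnorm}, \ref{combN}) give
\begin{equation}
\sup_{a\in P}\Vert F_{y}\Vert_{a}=O(1),\qquad\Vert F_{2}-F_{1}\Vert_{z}\leq\varepsilon,\qquad\cN_{w}[F_{2}]-\cN_{w}[F_{1}]\asymp\varepsilon^{\gamma}.\label{three}
\end{equation}
If $\Gamma(w,z)>1$, let $F_{y}$ instead be $1+\varepsilon y$ times the indicator of a box with sides of measure one. Then Eq.(\ref{three}) holds with $\gamma=1$.

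We still have to balance the masses. Choose $i$ with $w_{i}\neq1$. Let $F_{y}'$ be a second copy of the construction, disjoint from the first in $x_{1}$, in which the sets in $\Omega_{i}$ have twice the measure and the values are halved. This multiplies the $a$-norms of $F_{y}$ and of $F_{2}-F_{1}$ by $2^{a_{i}-1}$. In particular it preserves integrals. Put
\[
\rho=\mathcal{R}[\zeta(F_{2}+F_{1}')],\qquad\sigma=\mathcal{R}[\zeta(F_{1}+F_{2}')].
\]
The coefficients of $\one_{U}$ in $\rho$ and $\sigma$ coincide. For a small $\zeta>0$ independent of $\varepsilon$, Eqs.(\ref{tri}, \ref{complete}, \ref{three}) show that $\rho,\sigma\in\cC$, that their $w$-norms are at least $1/2$, and that $\Vert\rho-\sigma\Vert_{z}\leq\varepsilon$. By additivity,
\[
\cN_{w}[\rho]-\cN_{w}[\sigma]=\zeta^{p_{1}}\big(1-2^{(w_{i}-1)p_{1}}\big)\big(\cN_{w}[F_{2}]-\cN_{w}[F_{1}]\big).
\]
The absolute value of this difference has order $\varepsilon^{\gamma}$, as required.

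\subsubsection{Proof of Theorem \ref{thmH}(b), (c)}

For part (b), let $w=u$ and $T=1$. Build $F_{y}$ and $b$ from a maximizer for $K(c)$ and the optimal staircase for $d=-c$. Build $F_{y}'$ and $b'$, disjoint from them in $x_{1}$, from a maximizer for $K(-c)$ and the optimal staircase for $d=c$. Both $b$ and $b'$ have integral $e^{-L}$. For a small fixed $\zeta>0$ the PDFs
\[
\rho^{t}=\mathcal{R}[\zeta(F_{1+t}+F_{2-t}')],\qquad0\leq t\leq1,
\]
belong to $\cC$, and $\partial_{t}\rho^{t}=\zeta(b-b')$. Given $\varepsilon\leq\zeta$, take $L=\log(\zeta/\varepsilon)$, so that $\TV(\rho^{0},\rho^{1})=\varepsilon$. By Eq.(\ref{combH}) and Lemma \ref{lemStair}, $\iota_{c}[\rho^{t}]$ equals $LK(c)+O(1)$ on the support of $b$, and $-LK(-c)+O(1)$ on the support of $b'$. Eq.(\ref{derH}) then gives
\[
H_{c}[\rho^{1}]-H_{c}[\rho^{0}]=\kappa(c)\,\varepsilon\log\frac{1}{\varepsilon}+O(\varepsilon).
\]
Together with part (a), this proves (b).

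For part (c), note that by convexity the failure of Eq.(\ref{condH}) means that one of the rays $\{u+tc:t>0\}$, $\{u-tc:t>0\}$ misses $P$. The Farkas lemma gives $h$ with $\langle a-u,h\rangle\leq0$ on $P$ and $|\langle c,h\rangle|=1$. The PDF $g_{L}$ of Eq.(\ref{gL}) then has norms at most one on $P$. Put $\zeta=L^{-1/2}$. For large $L$ the PDFs $\mathcal{R}[\zeta g_{L}]$ belong to $\cC$, and they converge to $\one_{U}$ in $L^{1}$. A direct computation gives
\[
H_{c}\big[\mathcal{R}[\zeta g_{L}]\big]=\zeta L\langle c,h\rangle+c_{1}[\eta(\zeta)+\eta(1-\zeta)]=\pm L^{1/2}+o(1),
\]
which completes the proof.

\end{document}
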